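# Cut-generating functions on the semidefinite cone: blocks of size one, of size two, or of no bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut-generating function (CGF) computes a cut for $\{x\geqslant 0: Rx\in S\}$ one column of $R$ at a time. Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick asked for an extension to the semidefinite cone. There, a CGF can be applied to $k\times k$ compressions of the matrix variable, and we determine how large $k$ must be. Let $S$ be a translate of $\mathbb Z^q$ missing the origin, and let $R$ map the semidefinite cone onto $\mathbb R^q$. For $q=1$, the size $k=1$ gives all cuts. For $q=2$, the size $k=2$ gives all cuts and $k=1$ does not. For $q\geqslant3$, no $k$ suffices: on some instances of size $O(k)$, these cuts together lose a factor larger than 1 and independent of $k$. For $q\geqslant4$, this factor is unbounded as the translation varies. For unions of convex sets, the corresponding thresholds are three, four and five terms. The proofs rest on a classification of all pointed polyhedral cones $P$. Matrices whose quadratic form takes its values in $P$ decompose into blocks of bounded size, exactly or approximately, if and only if $P$ is a direct sum of rays and cones over quadrilaterals.

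*Key words:* Integer programming; Semidefinite programming; Cut-generating functions; $S$-free sets; Matrix convexity

*MSC Subject Classification:* Primary: 90C11, 90C22; Secondary: 52B11, 46L07

---

## 1. Introduction.

We study cuts for sets of the form

$$X=X(R,S):=\{x\in\mathbb S^n_+ : \langle R,x\rangle\in S\},\tag{1}$$

where $S\subset\mathbb R^q$ is nonempty and closed, $0\notin S$, and $\mathbb S^n_+$ is the cone of real positive semidefinite matrices of size $n$. The data $R$ lie in $\mathbb S^n(\mathbb R^q)$, the space of symmetric matrices whose entries are vectors of $\mathbb R^q$, and $\langle R,x\rangle:=\sum_{i,j}x_{ij}R_{ij}$. Linear maps act entrywise on such matrices; in particular, $d^\top R$ is a real symmetric matrix for $d\in\mathbb R^q$. A *cut* is a real symmetric matrix $C$ such that

$$\langle C,x\rangle\geqslant1\quad\text{for all }x\in X.\tag{2}$$

The set $S$ is fixed, while the *instance* $R$ varies. An instance is *spanning* if $x\mapsto\langle R,x\rangle$ maps $\mathbb S^n_+$ onto $\mathbb R^q$.

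A diagonal $R$ gives the model of Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [4], whose ground set is $\mathbb R^n_+$. In that model, cut-generating functions produce all cuts of a spanning instance [4, 5], and some assumption of this kind is needed [4, Ex. 6.1]. Question 4 of [4] proposes to move to the semidefinite cone, and Question 5 asks whether all cuts are generated. We answer the second question in the setting of the first.

### 1.1 Motivating examples.

**Example 1.1 (A mixed-integer semidefinite program)** Consider the constraints $x\succeq0$, $Ax=a$, $Bx\in\mathbb Z^q$, with $A$ and $B$ linear. Let $x^*$ be an extreme point of the continuous relaxation, with $b:=Bx^*\notin\mathbb Z^q$. By extremality, $A$ is injective on the symmetric matrices whose range lies in that of $x^*$. Hence $B-\Lambda A$ vanishes on these matrices for some linear $\Lambda$. Write $B-\Lambda A=\langle R,\cdot\rangle$. Every feasible point satisfies the "tableau rows" $Bx=b+\langle R,x\rangle$, so it lies in the set (1) with $S=\mathbb Z^q-b$.

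This relaxation cuts off $x^*$. Indeed, $C$ is a cut as soon as $C\succeq d^\top R$ for all $d$ in a large enough ball. The quadratic forms $d^\top R$ vanish on the range of $x^*$. We may therefore take for $C$ a small multiple of the identity on this range, and a large multiple on its orthogonal complement. □

**Example 1.2 (Disjunctions)** A disjunction with $t$ convex terms gives a set $S$ that is a union of $t$ closed convex sets. A split or a complementarity condition has $t=2$. Two of them imposed together have $t=4$. □

### 1.2 Introducing matrix cut-generating functions.

Take $q=1$ in Example 1.1 and diagonalize $R=\sum_j r_ju_ju_j^\top$. The nonnegative numbers $x_j:=u_j^\top xu_j$ satisfy $\sum_jr_jx_j\in S$. Gomory's function $\rho$ then yields the cut $C=\sum_j\rho(r_j)u_ju_j^\top$.

The same can be done with blocks. A *CGF of order $k$* is a function $\rho$ from $\mathbb S^k(\mathbb R^q)$ to the real symmetric matrices of size $k$ such that, for all finite families $r_j\in\mathbb S^k(\mathbb R^q)$ and $x_j\in\mathbb S^k_+$,

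$$\sum_j\langle r_j,x_j\rangle\in S\quad\Longrightarrow\quad\sum_j\langle\rho(r_j),x_j\rangle\geqslant1 .$$

Order 1 is the definition of [4]. We say that $C$ is a *cut of order $k$* if

$$R=\sum_jU_jr_jU_j^\top\quad\text{and}\quad C\succeq\sum_jU_j\rho(r_j)U_j^\top\tag{3}$$

for such a $\rho$ and finitely many real $n\times k$ matrices $U_j$. Taking $x_j=U_j^\top xU_j$ shows that $C$ satisfies (2). Nothing restricts $\rho$, the $U_j$, or their number. Thus order 1 covers the CGF's of [4] applied to any linear inequalities $u^\top xu\geqslant 0$, and order 2 uses second-order cone constraints instead.

To measure what is lost, say that an instance has *$k$-gap at least $\Gamma$* if there are a cut $C$ and a point $\bar x\succeq0$ with

$$\langle C,\bar x\rangle=1,\qquad\langle C',\bar x\rangle\geqslant\Gamma\quad\text{for every cut $C'$ of order $k$.}$$

Then $\bar x/\Gamma$ satisfies all cuts of order $k$ simultaneously, and yet gives the value $1/\Gamma$ in (2).

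**Theorem 1.3** *Let $S=\mathbb Z^q-b$ with $b\notin\mathbb Z^q$.*

(i) *If $q=1$, every cut of a spanning instance has order 1.*

(ii) *If $q=2$, every cut of a spanning instance has order 2. Some spanning instance has 1-gap larger than 1.*

(iii) *If $q\geqslant3$, there are $\Gamma>1$ and $n_0$, depending only on $q$ and $b$, such that for every $k$ some spanning instance of size at most $48k+n_0$ has $k$-gap at least $\Gamma$.*

(iv) *If $q\geqslant4$, then for every $\Gamma$ there is a $b$ for which* (iii) *holds with this $\Gamma$.*

**Theorem 1.4** *Let $S$ be a union of $t$ closed convex sets. Every cut of a spanning instance has order 1 if $t\leqslant3$, and order 2 if $t=4$. For some four-point set $S\subset\mathbb R^2$, a spanning instance has 1-gap larger than 1. For some five-point set $S\subset\mathbb R^2$, the conclusion of Theorem 1.3*(iii) *holds.*

With three integer rows, then, even blocks whose size is a small fixed fraction of $n$ miss some cuts by a fixed margin.

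### 1.3 Scope of the paper.

Valid inequalities over general cones are studied in [12], and two-term disjunctions on the semidefinite cone in [20]. For polyhedra, cross cuts need not come from two-row relaxations [6]; this is an analogue of the second statement of Theorem 1.3(ii).

Our main tool is a classification of polyhedral cones, Theorem 2.5. Parts of it are known in matrix convexity:

- Scalar decompositions characterize simplicial cones [8]; see also [1].
- The quadrilateral case rests on the classical two-subspace theorem [9]; see also [7].
- Approximation by blocks of bounded size corresponds to exactness of operator systems [15]. Failures of exactness related to free groups appear in [16, 11], and low-dimensional ones in [10, 19]. The use of quantum expanders for such lower bounds comes from [17].

To our knowledge, the classification of all polyhedral cones and its consequences for cuts are new.

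The paper is organized as follows.

- Section 2 translates (3) into a decomposition problem and states the classification.
- Section 3 treats the cases where small blocks suffice.
- Section 4 shows that there are no others.
- Section 5 passes from one $S$-free set to all CGF's at once.
- Section 6 lists some open questions.

## 2. Matrices with values in a cone: definitions and first results.

We recall from [4] that a finite-valued sublinear function $\sigma$ on $\mathbb R^q$ is a CGF of order 1 exactly when $\sigma\geqslant1$ on $S$. We call it a *sublinear CGF*. It is the support function of a compact convex set $G_\sigma$, and its epigraph $\operatorname{epi}\sigma$ is a convex cone.

**Definition 2.1** *Let $P\subset\mathbb R^m$ be a convex cone. A matrix $\Phi\in\mathbb S^n(\mathbb R^m)$ is a* $P$-matrix *if $u^\top\Phi u\in P$ for all $u\in\mathbb R^n$. It is* $k$-decomposable over $P$ *if it is a finite sum $\sum_jU_j\Theta_jU_j^\top$, where the $\Theta_j$ are $P$-matrices of size $k$.*

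We view a pair $(R,C)$ as a matrix with entries in $\mathbb R^{q+1}$. It is an $(\operatorname{epi}\sigma)$-matrix if and only if $C\succeq d^\top R$ for all $d\in G_\sigma$. In that case $\langle C,x\rangle\geqslant\sigma(\langle R,x\rangle)$ for all $x\succeq0$.

**Lemma 2.2** *Let $\mathcal A$ be a family of pairs $(r,c)$, and consider the finite sums $\sum_j\langle r_j,x_j\rangle$ with $(r_j,c_j)\in\mathcal A$ and $x_j\succeq0$. Suppose that they cover $\mathbb R^q$, and that $\sum_j\langle c_j,x_j\rangle\geqslant1$ whenever the sum lies in $S$. Then, for some sublinear CGF $\sigma$, every member of $\mathcal A$ is an $(\operatorname{epi}\sigma)$-matrix.*

*Proof.* Set $\sigma(y):=\inf\{\sum_j\langle c_j,x_j\rangle:\sum_j\langle r_j,x_j\rangle=y\}<+\infty$. This function is subadditive and positively homogeneous, and $\sigma\geqslant1$ on $S$. It is finite because $1\leqslant\sigma(s)\leqslant\sigma(y)+\sigma(s-y)$ for $s\in S$. Taking $x=uu^\top$ gives $\sigma(u^\top ru)\leqslant u^\top cu$. □

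**Proposition 2.3** (i) *If $C$ is a cut of a spanning instance $R$, then $(R,C)$ is an $(\operatorname{epi}\sigma)$-matrix for some sublinear CGF $\sigma$.*

(ii) *A matrix $C$ is a cut of order $k$ if and only if $(R,C)$ is $k$-decomposable over $\operatorname{epi}\sigma$ for some sublinear CGF $\sigma$.*

*Proof.* For (i), apply Lemma 2.2 to the single pair $(R,C)$.

If (3) holds, apply the lemma to the graph of $\rho$. The positive semidefinite remainder in (3) is a sum of terms $(0,uu^\top)$, so $(R,C)$ is $k$-decomposable.

Conversely, take a decomposition with blocks $(r_j,c_j)$. Drop those with $r_j=0$, for which $c_j\succeq0$. Rescale the others, together with the $U_j$, so that the $r_j$ are distinct. Set $\rho(r_j):=c_j$, and $\rho(r):=\max_{\|u\|=1}\sigma(u^\top ru)\,I$ for every other $r$. Each $(r,\rho(r))$ is an $(\operatorname{epi}\sigma)$-matrix, so $\rho$ is a CGF by sublinearity, and (3) holds. □

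For a spanning instance, Lemma 2.2 also shows that every inequality $\sum_j\langle c_j,x_j\rangle\geqslant1$ valid for the block relaxation $\{x_j\succeq0,\ \sum_j\langle r_j,x_j\rangle\in S\}$ gives a cut of order $k$. As in a corner relaxation, the $x_j$ are treated here as independent variables.

Now let $P$ be a nonzero pointed polyhedral cone, regarded as full-dimensional in its span. An *enlargement* of $P$ is a convex cone containing $P\setminus\{0\}$ in its interior.

**Definition 2.4** *The cone $P$ is* tame *if it is a direct sum of rays and cones over quadrilaterals. It is* wild *if it has an enlargement $P^+$ such that, for every $k$, some $P$-matrix of size at most $48k$ is not $k$-decomposable over $P^+$.*

Note that $P^+$ does not depend on $k$.

**Theorem 2.5 (Classification)** *Let $P$ be a nonzero pointed polyhedral cone.*

(i) *If $P$ is simplicial, every $P$-matrix is 1-decomposable over $P$.*

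(ii) *If $P$ is tame but not simplicial, every $P$-matrix is 2-decomposable over $P$, and some $P$-matrix is not 1-decomposable over some enlargement of $P$.*

(iii) *If $P$ is not tame, it is wild.*

The proof is completed at the end of Section 4.

## 3. Favourable cases.

**Proposition 3.1** *Let $P$ be the direct sum of a subspace and a tame cone. Every $P$-matrix is 2-decomposable over $P$. It is 1-decomposable if the tame cone is simplicial.*

*Proof.* A $P$-matrix is the sum of its components in the summands, so we treat each summand separately. For a line or a ray, use the spectral decomposition.

Every cone over a quadrilateral is linearly isomorphic to

$$P_\square:=\{(y_1,y_2,\tau):|y_1|\leqslant\tau,\ |y_2|\leqslant\tau\}.$$

A $P_\square$-matrix is a triple $(R_1,R_2,C)$ with $-C\preceq R_l\preceq C$. It can be written $U(Y_1,Y_2,I)U^\top$, where the $Y_l$ are symmetric of norm at most 1. Each $Y_l$ is a convex combination of symmetric involutions. Hence $(Y_1,Y_2,I)$ is a convex combination of triples $(J_1,J_2,I)$ with $J_1,J_2$ symmetric involutions. In a suitable orthonormal basis, two such involutions are block diagonal with blocks of size at most 2 [9]. These blocks are $P_\square$-matrices. □

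**Example 3.2** Take $R_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $R_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The $P_\square$-matrix $(R_1,R_2,I)$ is not 1-decomposable over the enlargement $\{|y_1|,|y_2|\leqslant\frac43\tau\}$. Otherwise it would equal $\sum_j(y_{j1},y_{j2},\tau_j)u_ju_j^\top$ with unit vectors $u_j$ and $\sum_j\tau_j=2$. Since $(u_j^\top R_1u_j)^2+(u_j^\top R_2u_j)^2=1$, this would give

$$4=\operatorname{tr}R_1^2+\operatorname{tr}R_2^2=\sum_{j,l}y_{jl}\,u_j^\top R_lu_j\leqslant\tfrac83\sqrt2<4 .\qquad\square$$

For $S=\mathbb Z^q-b$, every sublinear CGF satisfies

$$\sigma\geqslant0,\quad\text{i.e.}\quad0\in G_\sigma.\tag{4}$$

Indeed, if the open cone $\{\sigma<0\}$ were nonempty, it would contain arbitrarily large balls, hence a point of $S$.

*Proof of the positive statements of Theorems 1.3 and 1.4.* Let $C$ be a cut of a spanning instance, and take $\sigma$ from Proposition 2.3(i). We find $d_1,\dots,d_t\in G_\sigma$ such that $\sigma'(y):=\max_id_i^\top y$ is still a CGF.

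- Let $S$ be a union of $t$ nonempty convex sets. As $G_\sigma$ is compact, the minimax theorem gives for each of them a $d_i\in G_\sigma$ with $d_i^\top s\geqslant1$ on that set.
- Let $S=\mathbb Z^q-b$. The $S$-free set $\{\sigma\leqslant1\}$ lies in a maximal one, which is a polyhedron $\{y:d_i^\top y\leqslant1,\ i=1,\dots,t\}$ with $t\leqslant2^q$ [13, 3]. Each $d_i$ lies in the polar of $\{\sigma\leqslant1\}$, which is $G_\sigma$ by (4).

Since $\sigma'\leqslant\sigma$, the pair $(R,C)$ is an $(\operatorname{epi}\sigma')$-matrix. Modulo its lineality space, $\operatorname{epi}\sigma'$ is a pointed cone with at most $t$ facets. It is simplicial if $t\leqslant3$. If $t=4$, it is simplicial or a cone over a quadrilateral. Propositions 3.1 and 2.3(ii) finish the proof. □

## 4. Wild cones.

We first reduce Theorem 2.5(iii) to two configurations of vertices. In each, we then perturb a diagonal $P$-matrix so that it cannot be split into pieces of small rank.

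Let $P\subset\mathbb R^m$ be pointed, polyhedral and full-dimensional. Fix a set $F$ of linear functionals, one per facet, with $P=\{v:g(v)\geqslant0\text{ for all }g\in F\}$. Put $e:=\sum_{g\in F}g$, and let $V$ be the polytope $\{v\in P:e(v)=1\}$. Its vertices generate $P$. We call $V$ tame when $P$ is tame. The vertex figure $V/a$ corresponds to the image of $P$ in $\mathbb R^m/\mathbb Ra$, and its vertices are the images of the neighbors of $a$.

### 4.1 Faces and vertex figures.

**Lemma 4.1** *Let $P_0$ be the cone over a nonempty face or vertex figure of $V$, and let $P_0^+$ be an enlargement of $P_0$. Then $P$ has an enlargement $P^+$ with the following property, for all $n$ and $k$. If some $P_0$-matrix of size $n$ is not $k$-decomposable over $P_0^+$, then some $P$-matrix of size $n$ is not $k$-decomposable over $P^+$.*

*Proof.* We construct linear maps $\iota,\pi$ such that $\iota(P_0)\subset P$, $\pi\iota=\mathrm{id}$, and $\pi$ sends every vertex of $V$ into $\operatorname{int}P_0^+$. Then $P^+:=\pi^{-1}(P_0^+)$ is an enlargement, and $\pi$ turns a decomposition of $\iota\Phi$ into one of $\Phi$. Fix $w_0\in\operatorname{int}P_0$.

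For a face, let $\iota$ be the inclusion and $\pi_0$ a projection onto the span of $P_0$. Let $h$ be a functional vanishing on $P_0$ and positive at the other vertices. Take $\pi:=\pi_0+Mh(\cdot)w_0$ with $M$ large.

For the figure at $a$, let $\pi_0$ be the quotient map, $\iota_0$ a right inverse, and $h$ a functional positive on $P_0\setminus\{0\}$. For $M$ large, $\iota:=\iota_0+Mh(\cdot)a$ sends the generators of $P_0$ into $P$. Let $h'$ vanish on the image of $\iota$, with $h'(a)=1$. Take $\pi:=\pi_0+\delta h'(\cdot)w_0$ with $\delta>0$ small. It sends $a$ to $\delta w_0$, and every other vertex close to a nonzero point of $P_0$. □

Call a two-dimensional face with four vertices a *square*. The faces of a direct sum are the sums of faces, so a tame polytope has the following properties.

- (T1) Its faces are tame. Its squares are its quadrilateral factors, hence are pairwise disjoint. Two vertices are non-adjacent only if they are opposite in a square.
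- (T2) Any set of pairwise adjacent vertices is the vertex set of a face, which is a simplex.

**Lemma 4.2** *Suppose that $V$ is not tame, while all its facets and vertex figures are. Then one of the following holds:*

(A) *$\dim V\geqslant3$, and some two vertices lie on no common facet;*

(B) *$V$ is simple, and some vertex has two non-neighbors.*

*Proof.* If $\dim V\leqslant2$, then $V$ is a polygon with at least five vertices and (B) holds. Assume that $\dim V\geqslant3$ and that (A) fails. By (T1), any two non-adjacent vertices are opposite in a square. This has two consequences.

- (F1) If a positive combination of two vertices equals a positive combination of other vertices, then there are exactly two others, and the four form a square. Indeed, the first two are not adjacent, and their square contains the others.
- (F2) For each vertex $a$, the quadrilateral factors of $V/a$ come from pairwise disjoint squares of $V$ avoiding $a$. The relations of these squares span all linear relations among $a$ and its neighbors.

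To see (F2), lift the relation of a factor to $\mathbb R^m$. It has two vertices on each side and possibly a multiple of $a$, which vanishes by (F1). These relations span all the others because $V/a$ is tame. In particular, two distinct squares consisting of neighbors of one vertex are disjoint.

Each non-neighbor of $a$ is expressed through $a$ and two of its neighbors by the relation of a square. Hence the relations of the squares span all relations among the vertices. As $V$ is not tame, two distinct squares must meet. Write them in cyclic order as $Q_l=(a,u_l,a_l,v_l)$, $l=1,2$, with relations

$$a+\alpha_la_l=\beta_lu_l+\gamma_lv_l,\qquad\alpha_l,\beta_l,\gamma_l>0.\tag{5}$$

By (T1), no proper face contains both. Also, $u_l$ and $v_l$ are adjacent in $V/a$.

*Case 1: the squares can be chosen to share an edge,* say $v_1=v_2=v$. Subtracting the relations (5) gives

$$\alpha_1a_1+\beta_2u_2=\alpha_2a_2+\beta_1u_1+(\gamma_1-\gamma_2)v .$$

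By (F1), $(a_1,u_1,u_2,a_2)$ is a third square. Thus $u_1$ and $u_2$ are adjacent in $V$, hence in $V/a$ by (F2). By (T2), $u_1,u_2,v$ span a triangular face of $V/a$. The corresponding face of $V$ contains $Q_1$ and $Q_2$, so it is $V$.

Therefore $\dim V=3$, and the facets through $a$ are $Q_1$, $Q_2$ and the triangle $au_1u_2$. So $V$ has six vertices. Each lies in two of the three squares, and thus has two non-neighbors and three neighbors. This is (B).

*Case 2: no two squares share an edge.* We derive a contradiction. Suppose first that a vertex of $\{u_1,v_1\}$ is non-adjacent in $V/a$ to a vertex of $\{u_2,v_2\}$, say $u_1$ to $u_2$. By (F2), they lie in a square $(u_1,w,u_2,w')$ of neighbors of $a$, and $w,w'\notin Q_1\cup Q_2$. For $l=1,2$, the vertices $u_l,v_l,w$ span a face of $V/a$ missing $w'$. So $Q_l$ and $w$ lie in a proper face of $V$, and by (T1), $w$ is adjacent to all vertices of $Q_l$. This contradicts (F2) at $w$.

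Hence $u_1,v_1,u_2,v_2$ span a face of $V/a$, which must be all of $V/a$. A further square at $a$ would share an edge with $Q_1$ or $Q_2$, so $V$ has only the seven vertices of $Q_1\cup Q_2$. A square through $a_1$ other than $Q_1$ would have three vertices in $Q_2$, which is impossible. So $a_1$ is adjacent to every other vertex except $a$. Subtracting the relations (5) now gives a relation among $a_1$ and its neighbors that involves $a_1$. This contradicts (F2). □

### 4.2 Matrices that almost commute with nothing of small rank.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and $[A,B]:=AB-BA$. We use two known results.

- *Expansion* (from Selberg's theorem, see [14, Chap. 4]). There is $\kappa_0>0$ with the following property. For every prime $p$ and every orthogonal representation of $SL_2(\mathbb F_p)$ without nonzero invariant vector, each vector $v$ is moved by at least $\kappa_0\|v\|$ by one of $\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $\begin{pmatrix}1&0\\1&1\end{pmatrix}$.
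- *The Powers–Størmer inequality* [18]. For $A,A'\succeq0$, we have $\|A^{1/2}-A'^{1/2}\|_2^2\leqslant\|A-A'\|_1$.

The group $SL_2(\mathbb F_p)$ acts on the $p$-dimensional space of real functions with zero sum on the projective line over $\mathbb F_p$. Its action on that line is doubly transitive, so only scalars commute with this representation. Let $O_1,O_2$ be the orthogonal matrices representing the two elements above. By a standard device, we pack them into two matrices of size $4p$:

$$H:=\begin{pmatrix}I&&&\\&2I&&\\&&3I&\\&&&4I\end{pmatrix},\qquad N:=\begin{pmatrix}0&I&O_1&O_2\\0&0&I&0\\0&0&0&I\\0&0&0&0\end{pmatrix}.$$

The operator norm of $N\pm N^\top$ is at most 3.

**Lemma 4.3** *There is an absolute constant $c$ such that, for either sign and every $A\in\mathbb S^{4p}_+$ of rank at most $p/2$,*

$$\operatorname{tr}A\leqslant c\left(\|[A,H]\|_1+\|[A,N\pm N^\top]\|_1\right).$$

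*Proof.* Call $\nu$ the sum in parentheses. The first commutator shows that the off-diagonal blocks of $A$ have trace norm at most $\nu$. The second then gives $\|A_{ii}N_{ij}-N_{ij}A_{jj}\|_1=O(\nu)$ for $i<j$. The identity blocks of $N$ yield $\|A_{ii}-A_{11}\|_1=O(\nu)$, and the other two yield $\|[A_{11},O_l]\|_1=O(\nu)$.

Set $B:=A_{11}^{1/2}$. Its rank is at most $p/2$, so $(\operatorname{tr}B)^2\leqslant\frac p2\|B\|_2^2$. The traceless part of $B$ therefore has squared norm at least $\frac12\operatorname{tr}A_{11}$. Apply expansion to the action by conjugation on traceless matrices. For some $l$,

$$\tfrac12\kappa_0^2\operatorname{tr}A_{11}\leqslant\|O_lBO_l^\top-B\|_2^2\leqslant\|O_lA_{11}O_l^\top-A_{11}\|_1=O(\nu).$$

Hence $\operatorname{tr}A=O(\nu)$. □

### 4.3 Perturbing a diagonal matrix.

In this subsection, constants may depend on $P$ and on fixed vectors and functionals. They never depend on $p$, on $\varepsilon$, or on the matrix $\Theta$ below.

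Take distinct vertices $a_\alpha$ of $V$, with $\alpha\in\{0,1\}$ or $\alpha\in\{0,1,2\}$. The set $F_\alpha:=\{g\in F:g(a_\alpha)=0\}$ spans the annihilator $a_\alpha^\perp$. Let $\Phi_0$ be the block diagonal $P$-matrix with blocks $a_\alpha I$ of size $4p$. For $g\in F$, let $\Pi_g$ be the orthogonal projection onto the kernel of $g(\Phi_0)$, and let $D_g$ be the pseudo-inverse of $g(\Phi_0)$.

Consider symmetric block matrices $\Psi,\Xi$ with entries in $\mathbb R^m$, whose coordinates have bounded operator norms, and fixed bases $T_\alpha\subset F_\alpha$ of $a_\alpha^\perp$. We call these data *admissible* if, for every $g\in F$,

$$\Pi_g\,g(\Psi)\,\Pi_g=0,\qquad\Delta_g:=\Pi_g\big(g(\Xi)-g(\Psi)D_g\,g(\Psi)\big)\Pi_g\succeq0,\tag{6}$$

and the diagonal block $(\Delta_g)_{\alpha\alpha}$ vanishes whenever $g\in T_\alpha$.

Let $E_\alpha$ be the inclusion of the block $\alpha$. For small $\varepsilon>0$, define

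$$\Phi_\varepsilon:=\Phi_0+\varepsilon\Psi+\varepsilon^2\Xi,\qquad K_{\alpha,g}:=E_\alpha-\varepsilon D_g\,g(\Psi)E_\alpha,$$

and the linear functional

$$\ell(\Theta):=\sum_\alpha\sum_{g\in T_\alpha}\operatorname{tr}\big(K_{\alpha,g}^\top\,g(\Theta)K_{\alpha,g}\big).$$

It is nonnegative on $P$-matrices, and it will separate $\Phi_\varepsilon$ from those of small rank.

**Lemma 4.4** *For admissible data and small $\varepsilon$, the following hold.*

(i) *$g(\Phi_\varepsilon)\succeq-O(\varepsilon^3)I$ for all $g\in F$, and $\ell(\Phi_\varepsilon)=O(\varepsilon^3p)$.*

(ii) *Let $\Theta$ be a $P$-matrix. Set $A_\alpha:=e(\Theta)_{\alpha\alpha}$, $\tau:=\operatorname{tr}e(\Theta)$ and $\eta:=\varepsilon\tau+\varepsilon^{-1}\sqrt{\tau\ell(\Theta)}$. For $\alpha\neq\beta$ and any fixed $g\in a_\alpha^\perp\cap a_\beta^\perp$,*

$$\|A_\beta\,g(\Psi)_{\beta\alpha}-g(\Psi)_{\beta\alpha}A_\alpha\|_1=O(\eta).$$

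*Proof.* (i) Errors are measured here in operator norm. On the range of $I-\Pi_g$, the matrix $g(\Phi_\varepsilon)$ is positive definite, with inverse $D_g+O(\varepsilon)$. By (6), the corresponding Schur complement is $\varepsilon^2\Delta_g+O(\varepsilon^3)$. This gives the first claim. For $g\in T_\alpha$, expanding gives

$$K_{\alpha,g}^\top\,g(\Phi_\varepsilon)K_{\alpha,g}=\varepsilon^2(\Delta_g)_{\alpha\alpha}+O(\varepsilon^3)=O(\varepsilon^3),$$

and the second claim follows.

(ii) Errors are now measured in trace norm. For $g\in F$ we have $0\preceq g(\Theta)\preceq e(\Theta)$. So for $g\in T_\alpha$,

$$\|g(\Theta)K_{\alpha,g}\|_1\leqslant\|g(\Theta)^{1/2}\|_2\,\|g(\Theta)^{1/2}K_{\alpha,g}\|_2\leqslant\sqrt{\tau\ell(\Theta)}\leqslant\varepsilon\eta ,$$

that is,

$$g(\Theta)E_\alpha=\varepsilon\,g(\Theta)D_g\,g(\Psi)E_\alpha+O(\varepsilon\eta).\tag{7}$$

In particular $g(\Theta)E_\alpha=O(\eta)$ for $g\in T_\alpha$, and by linearity for any fixed $g\in a_\alpha^\perp$.

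For $\alpha\neq\beta$, the spaces $a_\alpha^\perp$ and $a_\beta^\perp$ together span the dual space. Hence $g(\Theta)_{\beta\alpha}=O(\eta)$ for every fixed $g$. Moreover $g-g(a_\alpha)e\in a_\alpha^\perp$, so $g(\Theta)_{\alpha\alpha}=g(a_\alpha)A_\alpha+O(\eta)$. With $A:=\operatorname{diag}(A_\alpha)$, we have shown that

$$g(\Theta)=A\,g(\Phi_0)+O(\eta).$$

Substitute this in the righthand side of (7). We have $g(\Phi_0)D_g=I-\Pi_g$, and $\Pi_g\,g(\Psi)E_\alpha=0$ by (6). Therefore

$$g(\Theta)_{\beta\alpha}=\varepsilon A_\beta\,g(\Psi)_{\beta\alpha}+O(\varepsilon\eta)$$

for $g\in T_\alpha$, and by linearity for $g\in a_\alpha^\perp$. Exchanging $\alpha$ with $\beta$ and transposing gives $g(\Theta)_{\beta\alpha}=\varepsilon\,g(\Psi)_{\beta\alpha}A_\alpha+O(\varepsilon\eta)$ for $g\in a_\beta^\perp$. Compare the two expressions. □

**Lemma 4.5** *If $V$ satisfies* (A) *or* (B)*, there are admissible data such that $\tau=O(\eta)$ for every $P$-matrix $\Theta$ with $\operatorname{rank}e(\Theta)\leqslant p/2$.*

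*Proof.* Write $\approx$ for equality up to $O(\eta)$ in trace norm.

*Case (B).* Let $a_1,a_2$ be non-neighbors of $a_0$. For $l=1,2$, the smallest face of $P$ containing $a_0$ and $a_l$ has dimension at least 3. Pick $z_l$ in this face, outside the span of $a_0,a_l$. Set

$$Y_1:=H^{1/2},\qquad Y_2:=(4I+N+N^\top)^{1/2},\qquad\Psi_{l0}=\Psi_{0l}:=z_lY_l,$$

and let the other blocks of $\Psi$ be zero. The first condition in (6) holds because $F_0\cap F_l$ annihilates $z_l$.

As $V$ is simple, each $F_\alpha$ is linearly independent; take $T_\alpha:=F_\alpha$. The equations $\Delta_g=0$ prescribe $g(\Xi_{\alpha\beta})$ only for $g$ in the independent set $F_\alpha\cap F_\beta$. So they have a bounded symmetric solution $\Xi$, and the data are admissible.

Use Lemma 4.4(ii) with $g\in a_0^\perp\cap a_l^\perp$ such that $g(z_l)=1$. It gives $A_lY_l\approx Y_lA_0$, and by transposition $Y_lA_l\approx A_0Y_l$. Hence $A_0Y_l^2\approx Y_l^2A_0$ for $l=1,2$, and Lemma 4.3 yields $\operatorname{tr}A_0=O(\eta)$. Since $Y_l^{-1}$ is bounded, also $\operatorname{tr}A_l=O(\eta)$.

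*Case (A).* Take $a_0,a_1$ with $F_0\cap F_1=\emptyset$. Here $F_\alpha$ may be dependent, so the bases must be chosen with care.

For a basis $T\subset F_0$ and $g=\sum_{h\in T}\lambda_hh\in F_0$, consider the quadratic form

$$\varphi_{T,g}(z):=\sum_{h\in T}\lambda_h\frac{h(z)^2}{h(a_1)}-\frac{g(z)^2}{g(a_1)} .$$

Define similar forms with the indices 0 and 1 exchanged. Choose $z_1$ outside the span of $a_0,a_1$ and outside the zero set of each of these finitely many forms that is not identically zero. Since $m\geqslant4$, we can choose $z_2$ with $a_0,a_1,z_1,z_2$ independent.

The polyhedron

$$\{\xi\in\mathbb R^m/\mathbb Ra_0:\ g(\xi)\geqslant g(z_1)^2/g(a_1)\text{ for all }g\in F_0\}$$

contains large multiples of $a_1$ and contains no line, so it has a vertex. A basis $T_0$ of constraints active there satisfies $\varphi_{T_0,g}(z_1)\geqslant0$ for all $g\in F_0$. By the choice of $z_1$, each $\varphi_{T_0,g}$ is identically zero or positive at $z_1$. Choose $T_1$ in the same way.

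Set $Y:=H+N-N^\top$ and $Z:=z_1I+\delta z_2Y$. Let $\Psi_{10}:=Z$ and $\Psi_{01}:=Z^\top$, with zero diagonal blocks; the first condition in (6) then holds. Take a bounded block diagonal $\Xi$ with

$$h(\Xi_{00})=\frac{h(Z)^\top h(Z)}{h(a_1)}\quad(h\in T_0),\qquad h(\Xi_{11})=\frac{h(Z)h(Z)^\top}{h(a_0)}\quad(h\in T_1).$$

For $g\in F_0$, write $\varphi$ for $\varphi_{T_0,g}$ and for its bilinear form. The only possibly nonzero block of $\Delta_g$ is

$$\varphi(z_1)I+\delta\,\varphi(z_1,z_2)(Y+Y^\top)+\delta^2\varphi(z_2)Y^\top Y .$$

It vanishes if $\varphi\equiv0$, in particular for $g\in T_0$. Otherwise it is positive definite once $\delta>0$ is small, independently of $p$. The same holds for $g\in F_1$. Fixing such a $\delta$ gives admissible data.

Use Lemma 4.4(ii) with functionals $g\in a_0^\perp\cap a_1^\perp$ taking the values $(1,0)$ and $(0,1)$ at $(z_1,z_2)$. We get $A_1\approx A_0$ and $A_1Y\approx YA_0$. So $[A_0,Y]\approx0$, and by transposition $[A_0,Y^\top]\approx0$. Thus $[A_0,H]\approx0$ and $[A_0,N-N^\top]\approx0$. Lemma 4.3 yields $\operatorname{tr}A_0=O(\eta)$, and then $\operatorname{tr}A_1=O(\eta)$. □

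**Proposition 4.6** *If $V$ satisfies* (A) *or* (B)*, then $P$ is wild.*

*Proof.* Given $k$, take a prime $p$ with $2k\leqslant p\leqslant4k$, and the data of Lemma 4.5. The matrices have size at most $12p\leqslant48k$. For small $\varepsilon$, the estimate $\tau=O(\eta)$ gives a constant $c_1>0$ such that

$$\ell(\Theta)\geqslant c_1\varepsilon^2\operatorname{tr}e(\Theta)\tag{8}$$

for all $P$-matrices with $\operatorname{rank}e(\Theta)\leqslant k$. Both sides are linear, so (8) holds for every $\Theta$ that is $k$-decomposable over $P$.

Fix $w\in\operatorname{int}P$. By Lemma 4.4(i), $\Phi:=\Phi_\varepsilon+c_2\varepsilon^3wI$ is a $P$-matrix for a suitable constant $c_2$. Let $L(v):=v+\varepsilon^3e(v)w$, and consider the enlargement $P^+:=L^{-1}(P)$.

If $\Phi$ were $k$-decomposable over $P^+$, then $L\Phi$ would satisfy (8). But $L\Phi=\Phi_\varepsilon+O(\varepsilon^3)$ in operator norm. Hence $\ell(L\Phi)=O(\varepsilon^3p)$, while $\operatorname{tr}e(L\Phi)\geqslant p$. This contradicts (8) once $\varepsilon$ is small. The threshold does not depend on $p$, so one $P^+$ serves for all $k$. □

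*Proof of Theorem 2.5.* The decompositions in (i) and (ii) are given by Proposition 3.1. A tame cone that is not simplicial has a face isomorphic to $P_\square$, so Example 3.2 and Lemma 4.1 complete (ii).

For (iii), use induction on the dimension. If a facet or vertex figure is not tame, its cone is wild, and so is $P$ by Lemma 4.1. Otherwise apply Lemma 4.2 and Proposition 4.6. □

## 5. From one $S$-free set to all cut-generating functions.

Theorem 2.5 concerns a single cone. A cut that does not decompose over one epigraph might still be implied by cuts coming from others. We exclude this by adding $2\times2$ blocks that force every competitive CGF to be nearly as large as a prescribed one.

**Theorem 5.1** *Let $q\geqslant2$, and let*

$$V=\{y\in\mathbb R^q:d_i^\top y\leqslant1,\ i=1,\dots,f\}$$

*be a polytope with $f$ facets and no point of $S$ in its interior. Suppose that the $i$th facet has a point $s_i\in S$ in its relative interior, for each $i$, and that the $s_i$ affinely span $\mathbb R^q$.*

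(i) *If $V$ is not a simplex, some spanning instance has 1-gap larger than 1.*

(ii) *If $V$ is not tame, there are $\Gamma>1$ and $n_0$ such that, for every $k$, some spanning instance of size at most $48k+n_0$ has $k$-gap at least $\Gamma$.*

Let $\gamma_V(y):=\max_id_i^\top y$ be the gauge of $V$, which is a CGF. Then $P:=\operatorname{epi}\gamma_V$ is the cone over $V$. By compactness, every enlargement of $P$ contains $\operatorname{epi}(\gamma_V/\kappa)$ for some $\kappa>1$.

**Proposition 5.2** *Under the assumptions of Theorem 5.1, let $\kappa>1$. There are $\Gamma>1$, $\mu>0$ and $n_0$ such that the following holds for all $n$ and $k$. Suppose that some $P$-matrix of size $n$ is not $k$-decomposable over $\operatorname{epi}(\gamma_V/\kappa)$. Then there are a $P$-matrix $(R,C)$ of size at most $n+n_0$, with $R$ spanning, and a point $\bar x\succeq0$ with $\langle C,\bar x\rangle=1$, such that:*

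(a) *if $d_i'^\top s_i\geqslant1$ for all $i$, and $(R,C')$ is $k$-decomposable over the epigraph of $y\mapsto\max_id_i'^\top y$, then $\langle C',\bar x\rangle\geqslant\Gamma$;*

(b) *for each $i$, some vector $u_i$ satisfies $u_i^\top Ru_i=s_i$, $u_i^\top Cu_i=1$ and $\bar x\succeq\mu u_iu_i^\top$.*

*Proof.* The matrices $R$, $C$, $\bar x$ will be block diagonal. Constants depend only on $V$, the $s_i$ and $\kappa$.

*The main block.* Let $(R_0,C_0)$ be the given $P$-matrix. As $V$ is bounded, $C_0\succeq0$ and $R_0$ vanishes on the kernel of $C_0$. After a restriction and a congruence, we may assume $C_0=I$.

The set of $C''$ such that $(R_0,C'')$ is $k$-decomposable over $P$ is nonempty, convex, and stable under adding positive semidefinite matrices. It does not contain $\kappa I$. Separation gives $\bar x_0\succeq0$ of trace 1 with

$$\langle C'',\bar x_0\rangle\geqslant\kappa\quad\text{for all such }C''.\tag{9}$$

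The main block of $(R,C,\bar x)$ is $(R_0,I,\bar x_0)$.

*The test blocks.* For each pair $i<j$, and each $z$ in a basis of $(d_i-d_j)^\perp$, add the block

$$r=\begin{pmatrix}s_i&z\\z&s_j\end{pmatrix},\qquad c=\begin{pmatrix}1&d_i^\top z\\d_i^\top z&1\end{pmatrix},$$

on which $\bar x$ equals $MI$, with $M$ to be chosen. For $l\in\{i,j\}$, the matrix $c-d_l^\top r$ is diagonal and nonnegative. For the other $l$, its diagonal is positive. So $(r,c)$ is a $P$-matrix if the vectors $z$ are short enough.

To make $R$ spanning, add scalar blocks $(y,\gamma_V(y))$, where $y$ runs over the coordinate vectors and their opposites. Set $\bar x=0$ on these. If there are $B$ test blocks, then $\langle C,\bar x\rangle=1+2MB$.

*Estimating a competitor.* Let $d_i'$ and $C'$ be as in (a), so that $C'\succeq d_i'^\top R$ for all $i$. The principal submatrix $c'$ of $C'$ on a test block has $c'_{11}\geqslant d_i'^\top s_i\geqslant1$ and $c'_{22}\geqslant d_j'^\top s_j\geqslant1$. Let $\theta\geqslant0$ be the sum of $\operatorname{tr}c'-2$ over the test blocks, and set $\delta:=\max_i\|d_i'-d_i\|$.

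The positive semidefinite matrix $c'-d_i'^\top r$ has one diagonal entry at most $\theta$, and the other is $O(1+\theta+\delta)$. This bounds its off-diagonal entry. The same holds for $c'-d_j'^\top r$. Subtracting, we obtain

$$|(d_i'-d_j')^\top z|=O\big(\sqrt{\theta(1+\theta+\delta)}\big),\qquad0\leqslant d_i'^\top s_i-1\leqslant\theta.\tag{10}$$

The linear system $(w_i-w_j)^\top z=0$, $w_i^\top s_i=0$, taken over all test blocks, has only the zero solution. Indeed, its first equations say that $w_i-w_j=\lambda_{ij}(d_i-d_j)$. The $d_i$ are the vertices of the polar of $V$, so no three are collinear. As $f\geqslant3$, all the $\lambda_{ij}$ coincide, and $w_i=\lambda d_i+w$. The last equations then give $\lambda+w^\top s_i=0$ for all $i$, whence $\lambda=0$ and $w=0$.

By (10), the vectors $d_i'-d_i$ solve this system up to $O(\sqrt{\theta(1+\theta+\delta)})$. So $\delta$ obeys the same bound, which gives

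$$\delta=O(\theta+\sqrt\theta).$$

Let $C_0'$ be the principal submatrix of $C'$ on the main block. There is a constant $\theta_0>0$ such that $\theta\leqslant\theta_0$ implies $\max_id_i'^\top y\geqslant\kappa^{-1/2}\gamma_V(y)$ for all $y$. In that case $(R_0,\sqrt\kappa\,C_0')$ is $k$-decomposable over $P$, and (9) gives $\langle C_0',\bar x_0\rangle\geqslant\sqrt\kappa$.

If $\theta>\theta_0$, we use $\langle R_0,\bar x_0\rangle\in V$ to get

$$\langle C_0',\bar x_0\rangle\geqslant d_1'^\top\langle R_0,\bar x_0\rangle\geqslant-O(1+\theta).$$

For a large enough constant $M$, both cases yield

$$\langle C'-C,\bar x\rangle=M\theta+\langle C_0',\bar x_0\rangle-1\geqslant\sqrt\kappa-1 .$$

Divide $\bar x$ by $1+2MB$. Then (a) holds with $\Gamma:=1+(\sqrt\kappa-1)/(1+2MB)$. The coordinate vectors of the test blocks give (b), with $\mu:=M/(1+2MB)$. □

*Proof of Theorem 5.1.* Theorem 2.5 supplies the hypothesis of Proposition 5.2: with $k=1$ in case (i), and with one $\kappa$ for all $k$ in case (ii). The resulting $C$ is a cut because $(R,C)$ is a $P$-matrix.

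Let $C'$ be a cut of order $k$, and take $\sigma$ from Proposition 2.3(ii). Choose $d_i'\in G_\sigma$ with $d_i'^\top s_i=\sigma(s_i)\geqslant1$. The epigraph in (a) contains $\operatorname{epi}\sigma$, so $\langle C',\bar x\rangle\geqslant\Gamma$. □

*End of the proof of Theorem 1.4.* Apply Theorem 5.1 to a square, or to a regular pentagon, centered at the origin. Take for $S$ the midpoints of the edges. □

*End of the proof of Theorem 1.3.* We may assume $b\in[0,1)^q$ and $b\neq0$. Take the cross-polytope

$$V:=\Big\{y:\sum_{l=1}^q\big|y_l+b_l-\tfrac12\big|\leqslant\tfrac q2\Big\}.$$

Its interior contains the origin and no point of $S$. The centers of its facets are the points of $\{0,1\}^q-b$, which affinely span $\mathbb R^q$. For $q=2$, it is not a simplex. For $q\geqslant3$, it is not a simplex and has no square, so it is not tame. Theorem 5.1 gives the second statement of (ii), as well as (iii).

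For (iv), we move $b$ close to a lattice hyperplane, a device used in [2] for linear corner relaxations. Fix $b_0\in\mathbb R^{q-1}\setminus\mathbb Z^{q-1}$. Given $k$, let $R,C,\bar x,u_i$ be as in Proposition 5.2 for $S_0:=\mathbb Z^{q-1}-b_0$. The constants $\Gamma_0>1$ and $\mu$ do not depend on $k$. Fix $\omega\in(1,\Gamma_0)$. For $\varepsilon\in(0,1)$, set $S:=S_0\times(\mathbb Z+\varepsilon)$.

Enlarge the variable $x$ by one row and column, with new diagonal entry $\xi$. Consider the instance

$$\big(\langle R,x\rangle,\ \varepsilon\omega\langle C,x\rangle-\xi\big)\in S .$$

It is spanning, because the scalar blocks give an $x\succeq0$ with $\langle R,x\rangle=0$ and $\langle C,x\rangle>0$.

At a feasible point, $\langle C,x\rangle\geqslant1$, and the last coordinate is either at least $1+\varepsilon$ or at most $\varepsilon$. In the second case, $\xi\geqslant\varepsilon(\omega-1)$. Hence

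$$\varepsilon\omega\langle C,x\rangle+\frac{\xi}{\varepsilon(\omega-1)}\geqslant1$$

is a cut. Its lefthand side equals $\varepsilon\omega$ at $\bar x$, padded with zeros.

Now take any cut of order $k$ for this instance, with $\sigma$ from Proposition 2.3(ii). Let $C'$ be its principal submatrix corresponding to $x$, and put $\tau:=\langle C',\bar x\rangle$. We have a decomposition into $(\operatorname{epi}\sigma)$-matrices of size $k$,

$$(R,\ \varepsilon\omega C,\ C')=\sum_jU_j(r_j,r_j',c_j)U_j^\top,$$

with $c_j\succeq0$ by (4). Since $\sigma(s_i,\varepsilon)\geqslant1$, there is a point $(h_i,-\lambda_i/\varepsilon)\in G_\sigma$ with $h_i^\top s_i\geqslant1+\lambda_i$. Evaluating $C'\succeq h_i^\top R-\lambda_i\omega C$ at $u_i$ gives

$$\tau/\mu\geqslant1-\lambda_i(\omega-1).$$

Suppose $\tau\leqslant\mu/2$. Then $\lambda_i\geqslant1/\Lambda$, where $\Lambda:=2(\omega-1)$. The vectors $d_i':=h_i/\lambda_i$ satisfy $d_i'^\top s_i\geqslant1$ and

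$$d_i'^\top r_j\preceq c_j/\lambda_i+r_j'/\varepsilon\preceq\Lambda c_j+r_j'/\varepsilon .$$

So Proposition 5.2(a) applies to $(R,\Lambda C'+\omega C)$, and gives $\Lambda\tau+\omega\geqslant\Gamma_0$.

In all cases, $\tau\geqslant\tau_0:=\min\{\mu/2,(\Gamma_0-\omega)/\Lambda\}>0$. After rescaling $\bar x$, the $k$-gap is at least $\tau_0/(\varepsilon\omega)$. Since $\tau_0$ depends on neither $k$ nor $\varepsilon$, taking $\varepsilon$ small proves (iv). □

## 6. Conclusion and perspectives.

For spanning instances on the semidefinite cone, the scalar theory is complete with one integer row, and $2\times2$ blocks restore completeness with two. From three rows on, the size of the blocks must in the worst case be proportional to that of the matrix variable. The threshold has a geometric cause: quadrilaterals are the only non-simplicial factors that a tame cone can have.

*Question 1.* Which non-polyhedral cones admit blocks of bounded size? Theorem 2.5 does not cover them, and they are the relevant ones for quadratic sets $S$.

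*Question 2.* Theorem 5.1 needs a bounded $S$-free set. If $V$ is a cylinder, a small perturbation can raise the dimension of its polar and make that polar a simplex. Which unbounded sets still force a gap?

*Question 3.* The constant $\Gamma$ in Theorem 1.3(iii) comes from a perturbation argument and is not explicit. What is its best value for given $q$ and $b$? For $q=3$, is it bounded over all $b$ when $k\geqslant2$?
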